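\documentclass[9pt,a4paper,twocolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,amsfonts,cite}

\newcommand{\e}{\mathrm{e}}
\newcommand{\ds}{\,\mathrm{d}s}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dH}{\mathfrak{d}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\RR}{\mathcal{R}}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of Under-Approximation and Convergence for the
Serry--Liu Reachability Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under-approximations of reachable sets certify that given states can be
attained. Serry and Liu compute them from truncated Taylor series of the
matrix exponential, for systems $\dot x=Ax+u$ whose initial and input sets
are full-dimensional affine images of closed unit balls. Their method
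requires the integral of the matrix exponential over one time step $\tau$ to
be invertible. They prove that the computed sets lie inside the reachable
sets and tube and that, for a suitable choice of two design parameters, the
Hausdorff error is of first order. In this note, we derive both statements
from a single identity, which writes each computed point as the exact image of
a convex combination of admissible points. The proof is short and
self-contained. It removes the restriction $\tau\norm{A}\le 1$ from the
convergence theorem and gives explicit error bounds for all admissible values
of the design parameters.
\end{abstract}

\section{Introduction}

Reachable sets and tubes record the states that a system can visit under
constrained initial values and inputs, and many verification and synthesis
procedures are built on them \cite{AFG21}. An over-approximation can certify
that a state is never visited. To certify that a state can be visited, one
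needs an under-approximation, preferably with a bound on how much it misses.

For linear systems, optimal control yields polytopic \cite{Varaiya98} and
ellipsoidal \cite{KV00} under-approximations that touch the boundary of the
reachable set. Set propagation with piecewise constant inputs is another
source of under-approximations \cite{GLM06}, and Serry \cite{Serry20},
building on Veliov \cite{Veliov92}, proved its convergence for time-varying
systems. Wetzlinger et al.\ \cite{WKBA22} instead bound the error of an
over-approximation and remove that error by a Minkowski difference. These
under-approximations are formulated in terms of exact transition matrices.

Serry and Liu \cite{SL24} replace the matrix exponential by a Taylor
polynomial, and compensate by shrinking each set about its center before
propagating it. Their main result has two parts: the computed sets are
under-approximations \cite[Theorem~11]{SL24}, and they converge with first
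order \cite[Theorem~12]{SL24}. Their proof, the only one known to us, treats
the two parts separately. The first uses matrix lower bounds \cite{Grcar10},
a measurable selection theorem, and norms adapted to the spectral radius. The
second estimates the shrinking and truncation errors one at a time, applies
an Ostrowski inequality, and solves recursive inequalities for the
accumulated errors.

In this note, we prove both parts, for the same method, without these tools.
The main observation is that the amount of shrinking already bounds the
truncation error, so the latter need not be estimated a second time. More
precisely, up to the exact flow, one step with design parameter $\epsilon$
moves each point of a convex set a fraction $1-\epsilon$ of the way to a point
of the same set (Lemma~\ref{lem:key}). The point therefore stays in the set,
which gives the inclusion, and it moves by at most $1-\epsilon$ times the
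diameter, which gives the error bound.

Several ingredients are borrowed. The method and its deflation coefficient
are those of \cite{SL24}, and Lemma~\ref{lem:key} is an explicit, pointwise
form of the convexity argument in \cite[Lemma~6]{SL24}. Certifying an
inclusion in generator coordinates is the idea behind the containment test of
Sadraddini and Tedrake \cite[Theorem~3]{ST19}. Comparing a measurable input
with a constant one is standard (see, e.g., \cite{Veliov92,Serry20,WKBA22}),
and the telescoping in Lemma~\ref{lem:H} is the ``Lady Windermere's fan'' of
numerical analysis \cite{HNW93}. Our contribution is to obtain the inclusions
and the error bounds together from one identity.

\section{Preliminaries}

We keep the notation of \cite{SL24}. We write $\mathbb{N}=\{1,2,\dots\}$,
$[i;j]=[i,j]\cap\mathbb{Z}$, and $\id$ for the identity matrix. Each space
$\mathbb{R}^p$ carries an arbitrary fixed norm with closed unit ball $\B_p$,
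and matrices carry the induced norms. Sums of sets are Minkowski sums, and an
empty sum is $\{0\}$. For a non-empty bounded set $\Omega$, put
$\norm{\Omega}=\sup_{x\in\Omega}\norm{x}$ and
$\diam\Omega=\sup_{x,y\in\Omega}\norm{x-y}$.

The class $\mathbb{A}_n$ consists of the compact convex sets $c+G\B_p$, where
$c\in\mathbb{R}^n$ and $G\in\mathbb{R}^{n\times p}$ has rank $n$. Such a set
is always given together with its center $c$ and generator matrix $G$. The
Moore--Penrose inverse of $G$ satisfies $GG^\dagger=\id$. The set-valued
integral $\int_0^tF(s)\Omega\ds$ is the set of all $\int_0^tF(s)w(s)\ds$ with
$w\colon[0,t]\to\Omega$ measurable.

We need the Hausdorff distance only for non-empty bounded sets
$\Gamma\subseteq\Omega$, for which it equals
\[
\dH(\Gamma,\Omega)=\sup_{x\in\Omega}\inf_{z\in\Gamma}\norm{x-z}.
\]
It obeys the triangle inequality. Adding approximating points, or applying a
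matrix $P$ to them, gives
\begin{equation}\label{eq:rules}
\begin{aligned}
\dH(\Gamma+\Gamma',\Omega+\Omega')&\le\dH(\Gamma,\Omega)+\dH(\Gamma',\Omega'),\\
\dH(P\Gamma,P\Omega)&\le\norm{P}\,\dH(\Gamma,\Omega).
\end{aligned}
\end{equation}

\section{System Description and Problem Formulation}

Fix $T>0$, $A\in\mathbb{R}^{n\times n}$, and $X_0,U\in\mathbb{A}_n$, and write
$a=\norm{A}$. These data and assumptions are in force throughout. The
trajectories of
\begin{equation}\label{eq:system}
\dot x(t)=Ax(t)+u(t),\qquad x(0)\in X_0,\quad u(t)\in U,
\end{equation}
with $u$ measurable, are $x(t)=\e^{tA}x(0)+\int_0^t\e^{sA}u(t-s)\ds$. Their
values at time $t$ form the reachable set $\RR(t)=\RR_h(t)+\RR_u(t)$, where
\[
\RR_h(t)=\e^{tA}X_0,\qquad \RR_u(t)=\int_0^t\e^{sA}U\ds.
\]
The reachable tube is $\RR([0,T])=\bigcup_{t\in[0,T]}\RR(t)$. An input can be
chosen independently on each interval $[j\tau,(j+1)\tau)$, so splitting the
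integral gives
\begin{equation}\label{eq:split}
\RR_u(i\tau)=\sum_{j=0}^{i-1}\e^{j\tau A}\RR_u(\tau)
\end{equation}
for $\tau>0$ and integers $i\ge0$.

The task is to approximate these sets from inside, using
\[
\mathcal{L}(t,k)=\sum_{j=0}^{k-1}\frac{(tA)^j}{j!},\qquad
\mathcal{T}(t,k)=\int_0^t\mathcal{L}(s,k)\ds
\]
in place of the matrix exponential and its integral. For $r\ge0$, the tail
$\theta(r,k)=\sum_{j\ge k}r^j/j!$ decreases to zero as $k\to\infty$. Termwise
comparison shows that, for $0\le s\le t$,
\begin{equation}\label{eq:taylor}
\norm{\e^{\pm sA}}\le\e^{ta},\qquad
\norm{\mathcal{L}(s,k)-\e^{sA}}\le\theta(ta,k).
\end{equation}

\section{The Method and Its Analysis}

In this section, we recall the method of \cite{SL24} and analyze each of its
operators as it is introduced.

\subsection{Deflation as a convex combination}

\begin{definition}[Deflation coefficient \cite{SL24}]
For $t\ge0$, $k\in\mathbb{N}$, and $\Omega=c+G\B_p\in\mathbb{A}_n$, let
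\begin{equation}\label{eq:lambda}
\lambda(t,\Omega,k)=\frac{1-\beta\norm{c}}{1+\beta\norm{G}},\qquad
\beta=\e^{ta}\theta(ta,k)\norm{G^\dagger}.
\end{equation}
\end{definition}

The following identity is the basis of the whole analysis.

\begin{lemma}\label{lem:key}
Let $\Omega=c+G\B_p\in\mathbb{A}_n$ and $\epsilon\in[0,1)$, and suppose that
$\lambda=\lambda(t,\Omega,k)\ge\epsilon$. For each $b\in\B_p$, there is a
continuous map $y\colon[0,t]\to\Omega$ such that, for all $s\in[0,t]$,
\begin{equation}\label{eq:key}
\mathcal{L}(s,k)(c+\lambda Gb)
=\e^{sA}\big(\epsilon(c+Gb)+(1-\epsilon)y(s)\big).
\end{equation}
\end{lemma}

\begin{proof}
Put $z=c+\lambda Gb$ and
$r(s)=G^\dagger\e^{-sA}(\mathcal{L}(s,k)-\e^{sA})z$. By \eqref{eq:taylor} and
\eqref{eq:lambda},
\[
\norm{r(s)}\le\beta(\norm{c}+\lambda\norm{G})=1-\lambda.
\]
Hence $\norm{(\lambda-\epsilon)b+r(s)}\le1-\epsilon$, and so
\[
y(s):=c+G\,\frac{(\lambda-\epsilon)b+r(s)}{1-\epsilon}\in\Omega.
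\]
The right side of \eqref{eq:key} is then $\e^{sA}(z+Gr(s))$, which equals
$\mathcal{L}(s,k)z$ because $GG^\dagger=\id$.
\end{proof}

\subsection{Truncation orders and the two operators}

Let $\rho$ be the spectral radius of $A$, and let $k_{\min}(t)$ be the least
$k\in\mathbb{N}$ with $\theta(t\rho,k)\e^{t\rho}<1$. Let $\mathbb{I}$ be the
set of $t>0$ for which $\int_0^t\e^{sA}\ds$ is invertible. It contains all
small $t>0$, since $t^{-1}\int_0^t\e^{sA}\ds\to\id$ as $t\to0$.

\begin{definition}[Operators of the method \cite{SL24}]
Let $\Omega=c+G\B_p\in\mathbb{A}_n$ and $\epsilon\in[0,1)$. For $t\ge0$, let
$\kappa$ be the least integer $k\ge\max\{2,k_{\min}(t)\}$ with
$\lambda(t,\Omega,k)>\epsilon$, and set
\[
\mathcal{H}(t,\Omega,\epsilon)
=\mathcal{L}(t,\kappa)\big(c+\lambda(t,\Omega,\kappa)G\B_p\big).
\]
For $t\in\mathbb{I}$, let $\eta$ be the least $k\in\mathbb{N}$ such that
$\lambda(t,\Omega,k)>\epsilon$ and $\mathcal{T}(t,k)$ is invertible, and set
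\[
\mathcal{I}(t,\Omega,\epsilon)
=\mathcal{T}(t,\eta)\big(c+\lambda(t,\Omega,\eta)G\B_p\big).
\]
\end{definition}

Both orders exist: as $k\to\infty$, we have $\lambda(t,\Omega,k)\to1$ and, for
$t\in\mathbb{I}$, $\det\mathcal{T}(t,k)\to\det\int_0^t\e^{sA}\ds\ne0$. The
eigenvalues of $\mathcal{L}(t,\kappa)$ are the numbers
$\sum_{j<\kappa}(t\mu)^j/j!$, with $\mu$ an eigenvalue of $A$. Such a number
differs from $\e^{t\mu}$ by at most
\[
\theta(t\rho,\kappa)<\e^{-t\rho}\le|\e^{t\mu}|,
\]
so it is nonzero. The new generator matrices
$\lambda(t,\Omega,\kappa)\mathcal{L}(t,\kappa)G$ and
$\lambda(t,\Omega,\eta)\mathcal{T}(t,\eta)G$ thus have rank $n$, and both
operators take values in $\mathbb{A}_n$.

\subsection{Under-approximating images of the matrix exponential}

Evaluating \eqref{eq:key} at $s=t$ controls any number of applications of
$\mathcal{H}$.

\begin{lemma}\label{lem:H}
Let $t\ge0$, $\epsilon\in[0,1)$, $\Omega_0\in\mathbb{A}_n$, and
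$\Omega_{j+1}=\mathcal{H}(t,\Omega_j,\epsilon)$ for $j\ge0$. Then, for every
integer $i\ge0$, we have $\Omega_i\subseteq\e^{itA}\Omega_0$ and
\[
\dH(\Omega_i,\e^{itA}\Omega_0)\le i(1-\epsilon)\,\e^{ita}\diam\Omega_0.
\]
\end{lemma}

\begin{proof}
The convex sets $K_j=\e^{(i-j)tA}\Omega_j$, $j\in[0;i]$, lead from
$K_0=\e^{itA}\Omega_0$ to $K_i=\Omega_i$. For $j<i$, apply \eqref{eq:key} to
$\Omega_j$ with $k=\kappa$ and $s=t$, and multiply by $\e^{(i-j-1)tA}$. As $b$
ranges over $\B_p$, the left side ranges over $K_{j+1}$. The right side is
$\epsilon x+(1-\epsilon)x'$, where $x$ ranges over all of $K_j$ and
$x'\in K_j$. This point lies in $K_j$ and is within $(1-\epsilon)\diam K_j$ of
$x$. Hence $K_0\supseteq K_1\supseteq\dots\supseteq K_i$ and
\[
\dH(K_{j+1},K_j)\le(1-\epsilon)\diam K_0.
\]
Sum over $j$ and use $\diam K_0\le\e^{ita}\diam\Omega_0$.
\end{proof}

\subsection{Under-approximating input reachable sets}

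Integrating \eqref{eq:key} controls $\mathcal{I}$.

\begin{lemma}\label{lem:I}
Let $t\in\mathbb{I}$, $\epsilon\in[0,1)$,
$\mathcal{V}=\mathcal{I}(t,U,\epsilon)$, and $\nu=t\e^{ta}\diam U$. Then
$\mathcal{V}\subseteq\RR_u(t)$, $\diam\mathcal{V}\le\nu$, and
\[
\dH(\mathcal{V},\RR_u(t))\le(1-\epsilon+ta)\nu.
\]
\end{lemma}

\begin{proof}
Write $U=c+G\B_p$. By \eqref{eq:key} with $k=\eta$, integrated over $[0,t]$,
the point of $\mathcal{V}$ that corresponds to $b\in\B_p$ is
\[
v=\int_0^t\e^{sA}\big(\epsilon\bar u+(1-\epsilon)y(s)\big)\ds,
\qquad \bar u=c+Gb.
\]
The expression in parentheses is a continuous input with values in $U$. Hence
$\mathcal{V}\subseteq\RR_u(t)$, and $\diam\mathcal{V}\le\diam\RR_u(t)\le\nu$.

Now let $w\colon[0,t]\to U$ be measurable. Its mean lies in every closed
half-space containing $U$, and hence in $U$. Choose $b$ so that $\bar u$ is
this mean. Since $\int_0^t(w(s)-\bar u)\ds=0$,
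\begin{align*}
\int_0^t\e^{sA}w(s)\ds-v
={}&\int_0^t(\e^{sA}-\id)(w(s)-\bar u)\ds\\
&+(1-\epsilon)\int_0^t\e^{sA}(\bar u-y(s))\ds.
\end{align*}
As $\norm{\e^{sA}-\id}\le\e^{ta}-1\le ta\,\e^{ta}$, the two terms have norms
at most $ta\nu$ and $(1-\epsilon)\nu$, respectively.
\end{proof}

\subsection{Under-approximating reachable sets and tubes}

We can now state the method and prove the first part of the main result.

\begin{theorem}\label{thm:inclusion}
Let $N\in\mathbb{N}$ with $\tau=T/N\in\mathbb{I}$, and let
$\epsilon_h,\epsilon_u\in[0,1)$. For $i\in[1;N]$, define\footnote{The first
recursion is printed in \cite[Theorem~11]{SL24} with the exact set
$S_{i-1}^N$ as the argument of $\mathcal{H}$. The proofs there use the
computed set $\mathcal{S}_{i-1}^N$, as we do.}
\begin{align*}
\mathcal{S}_0^N&=X_0,&
\mathcal{S}_i^N&=\mathcal{H}(\tau,\mathcal{S}_{i-1}^N,\epsilon_h),\\
\mathcal{V}_0^N&=\mathcal{I}(\tau,U,\epsilon_u),&
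\mathcal{V}_i^N&=\mathcal{H}(\tau,\mathcal{V}_{i-1}^N,\epsilon_h),\\
\mathcal{W}_0^N&=\{0\},&
\mathcal{W}_i^N&=\mathcal{W}_{i-1}^N+\mathcal{V}_{i-1}^N,
\end{align*}
and put $\Lambda_i^N=\mathcal{S}_i^N+\mathcal{W}_i^N$ for $i\in[0;N]$. Then,
for all $i\in[0;N]$,
\begin{align*}
\mathcal{S}_i^N&\subseteq\RR_h(i\tau),&
\mathcal{V}_i^N&\subseteq\e^{i\tau A}\RR_u(\tau),\\
\mathcal{W}_i^N&\subseteq\RR_u(i\tau),&
\Lambda_i^N&\subseteq\RR(i\tau).
\end{align*}
In particular, $\bigcup_{i=0}^N\Lambda_i^N\subseteq\RR([0,T])$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:H} gives the first inclusion and, with Lemma~\ref{lem:I}, the
second. Since $\mathcal{W}_i^N=\sum_{j<i}\mathcal{V}_j^N$, the third follows
from the second and \eqref{eq:split}. The fourth is the sum of the first and
the third.
\end{proof}

\section{Convergence}

The same two lemmas give the second part of the main result. The last
sentence of the following theorem is \cite[Theorem~12]{SL24}, without its
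hypothesis $\tau\norm{A}\le1$.

\begin{theorem}\label{thm:convergence}
In the setting of Theorem~\ref{thm:inclusion}, put
\begin{align*}
E_h&=N(1-\epsilon_h)\,\e^{Ta}\diam X_0,\\
E_u&=\big(N(1-\epsilon_h)+1-\epsilon_u+\tau a\big)\,T\e^{Ta}\diam U,\\
M&=\e^{Ta}(a\norm{X_0}+\norm{U}).
\end{align*}
Then, for all $i\in[0;N]$,
\begin{subequations}
\begin{align}
\dH(\mathcal{S}_i^N,\RR_h(i\tau))&\le E_h,\label{eq:c1}\\
\dH(\mathcal{W}_i^N,\RR_u(i\tau))&\le E_u,\label{eq:c2}\\
\dH(\Lambda_i^N,\RR(i\tau))&\le E_h+E_u,\label{eq:c3}\\
\dH\big(\textstyle\bigcup_{j=0}^N\Lambda_j^N,\RR([0,T])\big)
&\le E_h+E_u+M\tau.\label{eq:c4}
\end{align}
\end{subequations}
For $\epsilon_h=1-1/N^2$ and $\epsilon_u=1-1/N$, the four bounds equal
$D_1\tau,\dots,D_4\tau$, where the constants
\begin{align*}
D_1&=T^{-1}\e^{Ta}\diam X_0,& D_3&=D_1+D_2,\\
D_2&=(2+Ta)\e^{Ta}\diam U,& D_4&=D_3+M
\end{align*}
do not depend on $N$.
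\end{theorem}

\begin{proof}
Lemma~\ref{lem:H} with $\Omega_0=X_0$ gives \eqref{eq:c1}. For $j\in[0;N-1]$,
pass through the intermediate set $\e^{j\tau A}\mathcal{V}_0^N$.
Lemmas~\ref{lem:H} and~\ref{lem:I}, with $\nu=\tau\e^{\tau a}\diam U$, give
\begin{align*}
&\dH(\mathcal{V}_j^N,\e^{j\tau A}\RR_u(\tau))\\
&\qquad\le j(1-\epsilon_h)\e^{j\tau a}\nu
+\e^{j\tau a}(1-\epsilon_u+\tau a)\nu\le E_u/N.
\end{align*}
By \eqref{eq:rules} and \eqref{eq:split}, summing over $j<i$ yields
\eqref{eq:c2}, and adding \eqref{eq:c1} yields \eqref{eq:c3}.

A trajectory of \eqref{eq:system} is absolutely continuous and satisfies, for
almost all $t\in[0,T]$,
\[
\norm{\dot x(t)}\le a\e^{ta}\norm{X_0}+(\e^{ta}-1)\norm{U}+\norm{U}\le M.
\]
Thus every point $x(t)$ of the tube is within $M\tau$ of
$x(i\tau)\in\RR(i\tau)$, where $i=\lfloor t/\tau\rfloor$, and \eqref{eq:c4}
follows from \eqref{eq:c3}. For the last claim, substitute
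$N(1-\epsilon_h)=1-\epsilon_u=\tau/T$.
\end{proof}

\begin{remark}[Zero initial or input set]\label{rem:zero}
The statements about $\mathcal{S}_i^N$ and their proofs do not involve $U$,
and those about $\mathcal{V}_i^N$ and $\mathcal{W}_i^N$ do not involve $X_0$.
Both theorems therefore extend to the variants considered in \cite{SL24}
where $X_0$ or $U$ is $\{0\}$ and the corresponding computed sets are taken
to be $\{0\}$.
\end{remark}

\section{Examples}

The method is unchanged, so we refer to \cite{SL24} for its zonotopic
implementation and for numerical experiments. The two examples below concern
the bounds. Both use the maximum norm and $T=1$.

\subsection{Size of the constant for a double integrator}

The planar example of \cite{SL24} has
$A=\big(\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\big)$, $U=[0,1]^2$, and
$X_0=\{0\}$, so that $a=\diam U=\norm{U}=1$. With $\epsilon_h=1-1/N^2$ and
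$\epsilon_u=1-1/N$, Theorem~\ref{thm:convergence} and Remark~\ref{rem:zero}
give $D_2=3\e\approx8.2$. The constant produced by the proof in \cite{SL24}
is $(\e-1)(4\e+3\e^3)\approx122$.

\subsection{Sharpness of the order for tubes}

Let $A=0$, $X_0=[0,1]^2$, and $U=[1,2]^2$, so that $\RR(t)=[t,1+2t]^2$. The
point $(\tau/2,1+\tau)\in\RR(\tau/2)$ has distance $\tau$ from $\RR(0)$, and
distance at least $\tau/2$ from $\RR(i\tau)$ for every $i\ge1$. Since
$\Lambda_i^N\subseteq\RR(i\tau)$, the left side of \eqref{eq:c4} is at least
$\tau/2$. No choice of $\epsilon_h$ and $\epsilon_u$ can therefore improve on
first order for tubes in general.

\section{Conclusion}

We derived the under-approximation and convergence theorems of Serry and Liu
from identity \eqref{eq:key}. Its value at the end of a time step handles the
homogeneous dynamics, and its integral over the step handles the input. The
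identity relies on $GG^\dagger=\id$, so the proof, like the method, does not
cover general lower-dimensional initial or input sets. Finding an equally
direct argument for a method that handles such sets is a natural next step.

\end{document}
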